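\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{float}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\PROB}{\mathbf{P}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\ACC}{\mathcal{A}}
\renewenvironment{proof}{\noindent {\bf Proof:}\ }{\qed\par\vskip 2mm}

\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}

\title{A Short Proof that Lightweight Congested Clique Algorithms Run in
MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper gives (I) a short, self-contained proof of the simulation theorem of
Hegeman and Pemmaraju, and (II) a short derivation of its application to
$O(\Delta)$-coloring. The theorem concerns $T$-round Congested Clique algorithms
on graphs with $n$ nodes and $O(n^{1+c})$ edges that are \emph{lightweight}: in
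each round they use polynomial time and $O(n^{1+\epsilon})$ memory per node, and
$O(n^{1+c})$ memory and non-broadcast messages in total, where
$0 \le \epsilon \le c$. It says that such algorithms run in $O(T)$ MapReduce
rounds on $n^{c-\epsilon}$ machines with $O(n^{1+\epsilon})$ memory each. As in
the original proof, the input is loaded at random, which fails with
exponentially small probability.

The original proof has separate initialization and simulation stages, executes
every local computation twice, and carries a balanced partition of the nodes
from round to round. We replace all of this by one three-step routine. Data is
dealt out evenly among the machines as soon as it is produced, and it waits
there until its destination has been chosen.
\end{abstract}

\section{Introduction}
\label{sect:Intro}

In the \textit{Congested Clique} \cite{Lotker}, any two of $n$ nodes can
exchange $O(\log n)$ bits per round, so the scarce resource is bandwidth. In
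\textit{MapReduce} \cite{DeanGhemawat}, as formalized by Karloff et
al.~\cite{KSV}, the scarce resources are the number of machines and the memory
of each. Hegeman and Pemmaraju \cite{HP} connected the two models. They proved
that a Congested Clique algorithm can be run in MapReduce with constant slowdown
if, up to constant factors, each node fits on one machine and all nodes together
fit in the memory of the system.

The difficulty in this theorem is that there may be far fewer machines than
nodes. A node can be tiny in one round and fill a machine in the next, so no
fixed assignment of nodes to machines works. A random assignment does not work
either: if $p$ nodes that each fill a machine are thrown onto $p$ machines, then
some machine is likely to get $\Theta(\log p/\log\log p)$ of them. The
assignment must therefore depend on the new sizes of the nodes, and these sizes
are known only after the new data has been produced.

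Hegeman and Pemmaraju break this circle with a dry run. Each machine executes its
nodes, reports the sizes of the results, discards the results, and keeps the old
data. Once a new assignment has been agreed on, it executes the nodes again. Our
observation is that the results need not be discarded. The words belonging to a
node have to be together only at the moment when that node is executed. Until
then they can be stored anywhere, and dealing them out like cards stores them
evenly with no coordination. Furthermore, the unordered input is just another
collection of words that belong to nodes, so the routine that carries out a round
also carries out the initialization.

\subsection{Models}
\label{subsect:Models}

We use the models of \cite{HP}. A \textit{word} has $O(\log n)$ bits, and memory
is measured in words.

\paragraph{The Congested Clique Model.} The input is a graph $G = (V,E)$ with
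$V = \{1, \ldots, n\}$, $m$ edges and maximum degree $\Delta$. Each vertex is a
node of the network and initially knows its incident edges. In a round, a node
reads the messages of the previous round, computes, and sends at most one
$O(\log n)$-bit message to each other node. If it sends the same message to all
of them, we say that it \textit{broadcasts}.

\paragraph{The MapReduce Model.} Data consists of $(key, value)$ tuples of $O(1)$
words, and the input is an unordered list of the vertices and edges of $G$. A
round has a Map phase and a Reduce phase. In the Map phase, a stateless and
possibly randomized \textit{mapper} turns each tuple separately into a collection
of tuples. In the Reduce phase, the \textit{reducer} for each key receives all
tuples with that key and outputs new ones. Mappers and reducers run in polynomial
time. Reducers are identified with machines, so with $p$ machines we use only the
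keys $1, \ldots, p$. The input and working space of a reducer must fit in the
memory of a machine. Its output is written one tuple at a time and is not charged
to that memory; the proof in \cite{HP} also relies explicitly on this rule.

We say that a reducer \textit{sends} $x$ to reducer $r$ if it outputs the value
$(r,x)$, which the next mapper turns into the tuple with key $r$ and value $x$. A
reducer \textit{keeps} $x$ by sending it to itself. After the first round our
mappers do nothing else, so ``phase $t$'' will mean the Reduce phase of round
$t$.

\subsection{Contributions}
\label{subsect:Contributions}

Our main contribution is a new proof of the simulation theorem
\cite[Theorem~2]{HP}, restated as Theorem~\ref{theorem:simulation} below. It
covers all lightweight algorithms, including those that broadcast or use
randomness, and the whole range $0 \le \epsilon \le c$. It has the same bounds on
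machines and memory as the original, and the same $3T+O(1)$ rounds. The proof
consists of one deterministic routine (Lemma~\ref{lemma:deliver}), which is
called once for the input and once per round. There is no separate initialization
procedure and no dry run, and an assignment of nodes to machines is forgotten as
soon as it has been used. Since each local computation is executed only once, the
random choices of a node never have to be reproduced. The only outside fact we
use is a Chernoff bound, for loading the input.

To make the application self-contained as well, we give an $O(\Delta)$-coloring
algorithm that takes $O(1)$ expected rounds on the Congested Clique for every
$\Delta$, and we check that it is lightweight. This recovers the bounds of the
other two theorems of \cite{HP}. These bounds are not new, and we do not reprove
the $(\Delta+1)$-coloring lemma for small $\Delta$ that appears in \cite{HP}.

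\subsection{Related Work}
\label{subsect:Related}

The closest work is \cite{HP} itself; our comparisons refer to its arXiv version.
From it we retain the idea of adding up the partial counts for node $v$ at
machine $v \bmod p$ and announcing the totals. Behnezhad et al.~\cite{BDH} gave a
very short simulation on $n$ machines, one per node. It needs no load balancing,
but it does not give the theorem when $n^{c-\epsilon}$ is much smaller than $n$.
They also simulate $\mathcal{CONGEST}$ algorithms on $O(Tm/n)$ machines, using a
fixed assignment based on degrees. Schneider and Werthmann \cite{SW} survey these
simulations and study machines with sublinear memory. Censor-Hillel et
al.~\cite{CMP} reassign simulated nodes in every round within the Congested
Clique, assuming that the state of a node reveals how many messages it is about
to receive.

The ingredients of our routine are classical. Routing through intermediate
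machines goes back to Valiant and Brebner \cite{VB}, and Bader et al.~\cite{BHJ}
do it deterministically by dealing. Assigning each job to the least loaded
machine is Graham's rule \cite{Graham}, which Karloff et al.~\cite{KSV} use to
show that a balanced shuffle exists. Treating memory as messages to oneself is
standard; see Goodrich et al.~\cite{GSZ}. General methods for grouping data by
key are known, such as the sorting and prefix-sum algorithms of \cite{GSZ} and
the shuffle of Sanders \cite{Sanders}, which uses hashing and prefix sums to
obtain a load bound of the same form as ours. We need none of these methods,
because here a machine can afford one counter for every node.

Our coloring algorithm follows the plan of \cite{HP}: random groups with separate
palettes, and one leftover graph. Partitions into polynomially many groups (in
$\Delta$ or in $m/n$) are used by Parter \cite{Parter}, Harvey et al.~\cite{HLL}
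and Chang et al.~\cite{CFGUZ}. With more work, even $\Delta+1$ colors can be
achieved in $O(1)$ rounds \cite{CFGUZ,CDP}. The relaying step in our algorithm is
a standard one, in the style of Dolev et al.~\cite{DLP}.

\section{From the Congested Clique to MapReduce}
\label{sect:Simulation}

In this section we prove the simulation theorem, beginning with its hypothesis.
For a Congested Clique algorithm $\ACC$, let $I_u^{(i)}$ be the set of memory
addresses that node $u$ uses in round $i$, and let $\overline{M}_u^{(i)}$ be the
set of non-broadcast messages sent to $u$ in round $i$. As in \cite{HP}, message
buffers do not count as memory, and the words in $I_u^{(i)}$ are all the memory
that $u$ carries into round $i+1$. Algorithm $\ACC$ is
$(K,N)$-\textit{lightweight} if, in every round $i$,
\begin{itemize}
\item[(i)] $\sum_{u \in V} \big(|I_u^{(i)}| + |\overline{M}_u^{(i)}|\big) = O(K)$;
\item[(ii)] $I_u^{(i)} \subseteq \{1, \ldots, \lceil CN \rceil\}$ for every node
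$u$, where $C$ is a constant; and
\item[(iii)] the local computation of every node takes polynomial time.
\end{itemize}

\begin{theorem}[Hegeman and Pemmaraju]
\label{theorem:simulation}
Let $0 \le \epsilon \le c$, and let $G$ have $n$ vertices and $O(n^{1+c})$ edges.
An $(n^{1+c}, n^{1+\epsilon})$-lightweight Congested Clique algorithm $\ACC$ that
takes $T$ rounds on $G$ can be implemented in $3T+O(1)$ MapReduce rounds, on at
most $n^{c-\epsilon}$ machines with $O(n^{1+\epsilon})$ memory each. The
implementation fails only if a machine overflows in the first round, which has
probability at most $2^{-n}$.
\end{theorem}

A \textit{record} is a pair $(v,x)$, where $v$ is a node and $x$ consists of
$O(1)$ words. We say that the record is \textit{addressed} to $v$. Algorithm
\textsc{Deliver} brings together the records addressed to each node, however
unevenly they were generated.

\begin{algo}[H]
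\textbf{Input:} Records generated one at a time by $p \le n$ reducers in phase
$t$\\
\textbf{Each reducer does the following.}
{\small
\begin{enumerate}
\item \textit{Deal} (phase $t$). Send the $j$-th record generated to reducer
$1 + (j \bmod p)$, and count the records addressed to each node. At the end, send
the count for each node $v$ to reducer $1 + (v \bmod p)$.
\item \textit{Add} (phase $t+1$). Keep the records received. For each node $v$
whose counts were received, send their sum $w_v$, labeled with $v$, to all
reducers.
\item \textit{Assign} (phase $t+2$). For $v = 1, \ldots, n$ in turn, assign $v$
to the reducer whose nodes so far have the least total weight $\sum w_u$,
breaking ties by smallest index. Send each record to the reducer to which its
node is assigned.
\end{enumerate}}
\caption{\textsc{Deliver}}
\label{alg:Deliver}
\end{algo}

\begin{lemma}
\label{lemma:deliver}
Suppose that $W \le \mathrm{poly}(n)$ records are generated, at most $w$ of them
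addressed to any one node. Then in phase $t+3$ all records addressed to the same
node are at the same reducer. In each of the phases $t+1$, $t+2$ and $t+3$, every
reducer receives at most $W/p + w + 3n$ tuples, and \textsc{Deliver} needs only
$O(n)$ words of working space per reducer.
\end{lemma}
\begin{proof}
A reducer that generates $L$ records deals at most $L/p+1$ of them to each
reducer. So every reducer holds at most $W/p + p$ records in phases $t+1$ and
$t+2$. In addition it receives at most $p \lceil n/p \rceil \le 2n$ counts in
phase $t+1$, and $n$ sums in phase $t+2$.

The sum $w_v$ is the number of records addressed to $v$. All reducers see the
same sums, so they compute the same assignment. When a node is assigned, the
least loaded reducer has weight at most $W/p$, and the node adds at most $w$.
Hence no reducer receives more than $W/p + w$ records in phase $t+3$. The working
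space consists of $O(n)$ counters.
\end{proof}

We use the following Chernoff bound \cite[Theorem~4.4]{MU}. If $X$ is a sum of
independent $0$--$1$ random variables, then
\begin{equation}
\label{eq:chernoff}
\PROB(X \ge R) \le 2^{-R} \qquad \text{for every } R \ge 6\,\EXP[X].
\end{equation}

\noindent\textbf{Proof of Theorem \ref{theorem:simulation}:}
Let $K = n^{1+c}$ and $N = n^{1+\epsilon}$, and use
$p = \min\{n, \lfloor K/N \rfloor\}$ reducers. The \textit{file} of node $u$ for
round $i$ has one record addressed to $u$ for each of the following items:
\begin{itemize}
\item[(a)] the vertex $u$, and each edge incident on $u$;
\item[(b)] if $i>1$, each address in $I_u^{(i-1)}$, with its contents after round
$i-1$;
\item[(c)] if $i>1$, each message in $\overline{M}_u^{(i-1)}$, with its sender.
\end{itemize}
This file and the broadcasts of round $i-1$ are all that is needed to execute
round $i$ at $u$. By (ii) and $n \le N$, a file has $O(N)$ records. By (i) and
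$m = O(K)$, the files for one round have $W = O(K)$ records in total. It follows
that $W/p = O(N)$: by the first bound if $p = n$, and by the second if
$p = \lfloor K/N \rfloor$. So by Lemma~\ref{lemma:deliver}, the files for any
round can be delivered with $O(N)$ memory per reducer.

We show by induction that in phase $3i+1$ each file for round $i$ is at a single
reducer, and every reducer has the broadcasts of round $i-1$.

For $i = 1$, the first Map phase sends each input tuple to an independent,
uniformly random reducer. A reducer expects $(n+m)/p \le W/p \le aN$ tuples, for
some constant $a \ge 1$. By (\ref{eq:chernoff}), the probability that some
reducer gets $6aN$ or more is at most $n2^{-6n} \le 2^{-n}$. In phase $1$ the
reducers turn each vertex into one record and each edge into two. These records
form the files for round $1$, and \textsc{Deliver} assembles them in phase $4$.

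In phase $3i+1$, each reducer goes through its files one at a time. It loads the
memory of the node into a reusable work area of $O(N)$ words and executes round
$i$ of $\ACC$ at that node, which takes polynomial time by (iii). It then passes
to \textsc{Deliver} the node's records of type (a), its new memory words, and its
outgoing non-broadcast messages. Every node is executed, since no file is empty.
So the records generated are exactly the files for round $i+1$, and they are
assembled in phase $3i+4$. A broadcast is instead sent, with the name of its
sender, to all reducers, which keep it until phase $3i+4$. This adds at most $n$
tuples per reducer and completes the induction.

In phase $3T+1$ the reducers execute the last round of $\ACC$ and write the
outputs of the nodes.
\qed\par\vskip 2mm

\noindent
Two small variations each cost $O(n)$ more words per reducer. If $T$ is not known
in advance, a halting flag for each node travels with the broadcasts, and the
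reducers stop once all flags are set, three rounds later. If the nodes have
arbitrary one-word identifiers, the first Map phase also copies every vertex to
every reducer. The reducers keep this list, and \textsc{Deliver} uses the rank of
an identifier in place of the identifier.

\section{A Lightweight Coloring Algorithm}
\label{sect:Coloring}

We now turn to the application. Algorithm \textsc{GroupCol} splits the nodes at
random into about $\sqrt{\Delta}$ groups. Nodes with too many neighbors in their
own group are moved to a leftover class $V_0$. Once every class is small enough,
each class is sent to one node and colored there with its own palette.

We may assume that $\Delta \ge 1$. Then $k = \lceil \sqrt{\Delta} \rceil$
satisfies $k \le n-1$ and $\Delta \le k^2 \le 2(\Delta+1) \le 2n$.

\begin{algo}[H]
\textbf{Input:} An $n$-node graph $G$ of maximum degree $\Delta \ge 1$\\
\textbf{Output:} A proper coloring of $G$ with at most $13(\Delta+1)$ colors
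{\small
\begin{enumerate}
\item Every node broadcasts its degree and computes $\Delta$ and $k$.
\item Every node $u$ picks $g(u) \in \{1, \ldots, k\}$ independently and
uniformly at random, and tells its neighbors.
\item If fewer than $6k$ neighbors of $u$ picked $g(u)$, then $u$ joins class
$V_{g(u)}$ and lets $E_u$ be the list of its edges to those neighbors. Otherwise
$u$ joins $V_0$ and lets $E_u$ be the list of all its edges.
\item Every node $u$ broadcasts its class and $|E_u|$. If
$D_j = \sum_{u \in V_j} |E_u|$ exceeds $36n$ for some $j \in \{0, \ldots, k\}$,
all nodes return to Step 2.
\item For each $j$, the entries of the lists $E_u$ with $u \in V_j$ are numbered
$1, \ldots, D_j$ in increasing order of $u$. Entry number $\ell$ is sent, labeled
with $j$, to node $1 + (\ell \bmod n)$, which relays it to node $j+1$.
\item Node $j+1$ colors $G[V_j]$ greedily and tells each node of $V_j$ its color.
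The palettes are disjoint, of size $\Delta+1$ for $j=0$ and size $6k$ for
$j \ge 1$.
\end{enumerate}}
\caption{\textsc{GroupCol}}
\label{alg:GroupCol}
\end{algo}

\begin{lemma}
\label{lemma:trial}
Each execution of Steps 2--4 passes the test in Step 4 with probability at least
$1/2$.
\end{lemma}
\begin{proof}
Given $g(u)$, the expected number of neighbors of $u$ that pick it is at most
$\Delta/k \le k$. By (\ref{eq:chernoff}),
$\PROB(u \in V_0) \le 2^{-6k} \le 1/k^2 \le 1/\Delta$. Hence $\EXP[D_0] \le n$,
and $\PROB(D_0 > 36n) \le 1/36$ by Markov's inequality. Again by
(\ref{eq:chernoff}), the probability that some value is picked by $6n/k$ or more
nodes is at most $k2^{-6n/k} \le k2^{-3k} \le 1/8$. If no value is, then
$D_j \le (6n/k)(6k) = 36n$ for all $j \ge 1$.
\end{proof}

\begin{theorem}
\label{theorem:CCColoring}
On every graph with $n$ vertices, $m$ edges and maximum degree $\Delta$,
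Algorithm \textsc{GroupCol} computes a proper coloring with at most
$13(\Delta+1)$ colors in $O(1)$ expected Congested Clique rounds. It is
$(m+n, n)$-lightweight.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:trial}, the expected number of trials is at most two. In Step
5, each node finds the numbers of its entries from the broadcasts of Step 4.
These numbers are consecutive and there are fewer than $n$ of them, so the
entries reach distinct relays in one round. A relay holds at most $36$ entries of
each class, so relaying takes at most $36$ rounds. Node $j+1$ now knows $G[V_j]$,
which has maximum degree less than $6k$ if $j \ge 1$. Greedy coloring therefore
succeeds, and it uses at most $6k^2 + \Delta + 1 \le 13(\Delta+1)$ colors in all.

No round has more than $2m+n$ non-broadcast messages. The values $\Delta$ and
$D_j$, and the number of a node's first entry, are found by scanning the incoming
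broadcasts with $O(1)$ words of memory. Beyond that, a node stores its own edges
and the at most $36(k+1)$ entries that it relays, and node $j+1$ uses
$O(|V_j| + D_j)$ further words. This is $O(n)$ per node and $O(m+n)$ in total.
All local computations take polynomial time.
\end{proof}

\section{Coloring in MapReduce}
\label{sect:MRColoring}

Combining the two theorems gives the MapReduce coloring result
\cite[Theorem~3]{HP}. That result is phrased for graphs with $\Omega(n^{1+c})$
edges, with the implicit assumption that the graph fits in the $O(n^{1+c})$ words
of the system. We state the upper bound explicitly and do not need the lower
bound.

\begin{theorem}
\label{theorem:MRColoring}
Let $0 \le \epsilon \le c$, and let $G$ have $n$ vertices, $O(n^{1+c})$ edges and
maximum degree $\Delta$. A proper coloring of $G$ with at most $13(\Delta+1)$
colors can be computed in $O(1)$ expected MapReduce rounds, on at most
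$n^{c-\epsilon}$ machines with $O(n^{1+\epsilon})$ memory each, with failure
probability at most $2^{-n}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{theorem:CCColoring}, \textsc{GroupCol} is
$(n^{1+c}, n^{1+\epsilon})$-lightweight on $G$ and takes $O(1)$ expected rounds.
Apply Theorem~\ref{theorem:simulation}.
\end{proof}

\section{Conclusions}
\label{sect:Conclusions}

The simulation theorem follows from two averaging arguments. Dealing spreads the
records evenly while they are being counted, and the greedy assignment spreads
the nodes evenly once the counts are known. The proof uses two features of the
model of \cite{HP}: a machine has room for $n$ counters, and a reducer may write
more than it can store.

Like the original simulation, ours spends three MapReduce rounds on each
Congested Clique round. Can a simulation that is deterministic after loading the
input manage with two, over the whole range of parameters?

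\end{document}
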